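\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}^*}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\MB}{\mathrm{MB}}

\begin{document}

\title{Short Proofs for Local Causal Discovery\\ with Background Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational data and a set of known edges determine a class of causal graphs. Zheng, Liu and He showed that the structure around a target variable in this class can be learned locally, and that conditional independence tests then decide whether another variable descends from the target in all, some or none of the graphs. We give short proofs of both statements under the original assumptions. The main tool is an elementary replacement lemma: if the nodes of a set have the same parents outside the set, the subgraph on the set can be exchanged for any Markov equivalent one. Completeness of the learning algorithm follows from one application of this lemma and of Meek's theorem. The identification criteria need only the skeleton and v-structure description of Markov equivalence and basic properties of d-separation.
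\end{abstract}

\section{Introduction}
\label{sec:intro}

Many uses of causal models, including the choice of predictors in fair machine learning, require knowing which variables a given variable affects. In a causal directed acyclic graph (DAG) these variables are its descendants. Conditional independencies reveal the DAG only up to Markov equivalence, and prior knowledge of some edges usually leaves several candidates. The remaining class is described by a maximally partially directed acyclic graph (MPDAG). Relative to this class, a variable $Y$ is
\begin{itemize}
\item a \textit{definite descendant} of $X$ if it descends from $X$ in every member;
\item a \textit{definite non-descendant} of $X$ if it descends from $X$ in no member;
\item a \textit{possible descendant} of $X$ in the remaining case.
\end{itemize}

The main result of \citet{zheng} is that this classification can be carried out without learning the whole MPDAG. It has two parts. Their Theorem~1 says that a local algorithm recovers the MPDAG around $X$. Their Theorems~4--6 express the type of $Y$ through independence tests whose conditioning sets are read from that local structure. Together these give their Theorem~7, the correctness of the algorithm LABITER. We give simpler proofs of both parts.

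Section~\ref{sec:related} compares our arguments with earlier ones, and Section~\ref{sec:prelim} lists the facts we assume. Sections~\ref{sec:learn} and~\ref{sec:criteria} state the theorems and explain the ideas. The proofs are in Appendix~\ref{app:proofs}.

The theorems are those of Zheng, Liu and He. Our contributions concern the proofs:
\begin{itemize}
\item We prove the learning algorithm complete by reorienting its output component inside the true DAG. There is no induction over the order in which edges of the MPDAG were oriented.
\item We prove the criterion for explicit causes by one shortest-path observation and moralization, in place of eight lemmas on open paths.
\item We obtain the other criteria from the smallest and the maximal parent sets of $X$, which we construct directly. No theory of chordal graphs, critical sets or locally valid orientations is used.
\end{itemize}

\section{Related Works and Methods}
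\label{sec:related}

\textbf{Local structure learning.} The MB-by-MB algorithm of \citet{wang} explores one Markov blanket at a time. \citet{liu} adapted it to learn a chain component, and \citet{zheng} added background knowledge. \citet{schubert} recently proved soundness and completeness at the target for a variant that also uses such knowledge to skip tests. To prove completeness, \citet{zheng} record a derivation of the true MPDAG as a ``directed edge generation sequence''. They then show, by a separate case analysis for each of Meek's rules, that a missed orientation implies an earlier missed orientation. We start from the same two inputs, the theorem of \citet{meek} and the properties of a single Markov blanket, and replace this descent by Lemma~\ref{lem:replace}.

That lemma combines known operations. \citet{chickering} treated covered edges and covered cliques, and our proof follows his argument for an edge. Replacement on an ancestral set is the ancestral insertion of \citet{byrne}; see also \citet{armen} on intersecting ancestral sets of equivalent DAGs. The nodes of an undirected component of an MPDAG share their outside parents \citep{fang25}, and \citet[Theorem~8]{zheng} show that these components can be oriented independently. Those results concern a graph already known to be an MPDAG. We apply the idea to the partially explored output of the algorithm.

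\textbf{Causal relationship identification.} Without background knowledge, the criteria of Section~\ref{sec:criteria} are due to \citet{fang22}, who relate the one for explicit causes to the Markov properties of chain graphs. An MPDAG need not be a chain graph, and \citet{zheng} prove that criterion by repeatedly modifying an open path. It can also be deduced from the description of d-separation in MPDAGs by definite status paths \citep[Lemma~C.1]{henckel}, but this moves the path analysis into the cited lemma. For the other criteria, \citet{zheng} use the characterization of parent sets by \citet[Theorem~1]{fanghe} and the critical set theorem of \citet[Theorem~4.5]{zuo}. The former also underlies the recent treatment of joint parent sets by \citet{teh}. We assume none of these results. The two cases of the theorem of Fang and He that we need are proved in Lemmas~\ref{lem:min} and~\ref{lem:max}.

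\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic concepts}

All graphs are finite. We write $pa$, $ch$, $sib$, $an$ and $de$ for parents, children, siblings (neighbors along undirected edges), ancestors and descendants. Each node is its own ancestor and descendant. A path is \textit{causal} if all its edges are directed forward, and \textit{chordless} if only consecutive nodes on it are adjacent. The subgraph of $D$ induced by $\bU$ is $D_\bU$, and $\bU$ is \textit{ancestral} in $D$ if $an(\bU,D)=\bU$. A \textit{v-structure} is a triple $b\to a\leftarrow c$ with $b,c$ non-adjacent. The \textit{moral graph} of a DAG is the undirected graph that joins two nodes when they are adjacent or have a common child.

We write $X\perp Y\mid\bW$ for d-separation, and then call $\bW$ a separating set. As in \citet{fang22} and \citet{zheng}, the statement $X\perp Y\mid\bW$ is also taken to be true when $Y\in\bW$; separating sets, however, never contain the separated nodes. DAGs are \textit{Markov equivalent} if they have the same d-separations.

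\subsection{Problem formulation and existing results}

Let $\G$ be the true DAG on $\bV$, and let the background knowledge $\B$ be a set of its directed edges. The class $[\Gs]$ consists of the DAGs that are Markov equivalent to $\G$ and contain $\B$; we call them \textit{members}. The MPDAG $\Gs$ has the skeleton of $\G$, with an edge directed exactly when all members agree on its direction. The distribution is Markovian and faithful to $\G$, so correct independence tests report the d-separations common to all members.

We use the following classical facts.
\begin{itemize}
\item[(F1)] Two DAGs are Markov equivalent exactly when their skeletons and their v-structures coincide \citep{verma}.
\item[(F2)] For $X,Y\notin\bW$, we have $X\perp Y\mid\bW$ in a DAG $D$ exactly when $\bW$ separates $X$ from $Y$ in the moral graph of the subgraph induced by $an(\{X,Y\}\cup\bW,D)$ \citep{lauritzen}.
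\item[(F3)] For $Y\ne X$, we have $X\perp Y\mid pa(X,D)$ exactly when $Y\notin de(X,D)$. This is the local Markov property, together with the fact that a causal path from $X$ avoids $pa(X,D)$.
\item[(F4)] If $\bW$ is a separating set for $b,c$, and $a$ is adjacent to both, then $a\notin\bW$ exactly when $b\to a\leftarrow c$. This is the definition of blocking for the path $\langle b,a,c\rangle$.
\end{itemize}

Meek's rules orient an undirected edge $a-b$ as $a\to b$ in four situations:
\begin{center}
\begin{tabular}{ll}
R1: & $c\to a$, with $b,c$ non-adjacent;\\
R2: & $a\to c\to b$;\\
R3: & $a-c\to b$ and $a-d\to b$, with $c,d$ non-adjacent;\\
R4: & $a-c\to b$ and $a-d\to c$, with $b,d$ non-adjacent.
\end{tabular}
\end{center}
Their completeness is needed only for Theorem~\ref{thm:learn}.\footnote{R4 is sometimes stated with an arbitrary edge between $a$ and $c$. If that edge is directed, R2 applies to $a-b$ or to $d-a$, so both versions have the same closed graphs.}
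\begin{itemize}
\item[(F5)] Let $M$ arise from a DAG $D$ by removing the directions of some edges that lie in no v-structure. If none of R1--R4 applies to $M$, then each direction of each undirected edge of $M$ occurs in a DAG that is Markov equivalent to $D$ and contains the directed edges of $M$ \citep[Theorem~4]{meek}.
\end{itemize}

\section{Learning the local structure with background knowledge}
\label{sec:learn}

The Markov blanket $\MB(Z)$ consists of the parents, the children and the other parents of the children of $Z$ in $\G$. To \textit{explore} $Z$ is to find $\MB(Z)$ by independence tests, learn the marginal graph $L_Z$ on $\MB^+(Z)=\MB(Z)\cup\{Z\}$, and record the separating sets found. The edges at $Z$ and the v-structures containing $Z$ are then copied from $L_Z$ to a working graph $G$, without erasing directions already present.

Algorithm~1 of \citet{zheng}, called MB-by-MB in MPDAG, runs as follows.
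\begin{enumerate}
\item Set $G=(\bV,\B)$.
\item Explore an unexplored node that is $X$ or is joined to $X$ by an undirected path in $G$.
\item Apply R1--R4 to $G$ until nothing changes. Here the non-adjacency condition of a rule is accepted when a recorded separating set for the pair contains $a$.
\item Repeat Steps 2 and 3 while Step 2 is possible, and return $G$.
\end{enumerate}

Exploration has the following properties, which do not involve background knowledge. They go back to \citet{wang}. Appendix~\ref{app:mb} describes $L_Z$ and verifies them.
\begin{itemize}
\item[(E1)] Every adjacency and every v-structure added by exploration belongs to $\G$.
\item[(E2)] Once $Z$ is explored, $G$ has all adjacencies of $Z$ and all v-structures $Z\to c\leftarrow w$ of $\G$.
\item[(E3)] Once $Z$ is explored, a separating set is recorded for $Z$ and each node not adjacent to it in $\G$.
\end{itemize}

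\begin{theorem}[Zheng, Liu and He, Theorem 1]
\label{thm:learn}
Assume that all independence tests are correct, and let $G$ be the output for the target $X$. If $Z=X$, or $Z$ is joined to $X$ by an undirected path in $\Gs$, then $Z$ has the same parents, children and siblings in $G$ as in $\Gs$.
\end{theorem}

The difficulty is to show that the unexplored part of the graph cannot force a further orientation near $X$. The following notion explains why it cannot.

\begin{definition}
A set $\bU$ is \textit{covered} in a DAG if every node outside $\bU$ that has a child in $\bU$ is a parent of all nodes of $\bU$.
\end{definition}

When the algorithm stops, R1 and R2 force the undirected component of $X$ in $G$ to be covered in the true DAG. Meek's theorem reorients this component in isolation, and Lemma~\ref{lem:replace} inserts the result into the true DAG.

\section{Local criteria for causal relations in an MPDAG}
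\label{sec:criteria}

Fix distinct nodes $X,Y$ of an MPDAG $\Gs$, and put
\[
\bP=pa(X,\Gs),\qquad \bS=sib(X,\Gs),\qquad \bA=de(X,\Gs).
\]
Let $\mathcal{Q}$ be the family of maximal cliques of $\Gs_\bS$, so that $\mathcal{Q}=\{\emptyset\}$ if $\bS=\emptyset$. A node of $\bA$ descends from $X$ in every member, whereas a node of $\bP\cup\bS$ is a parent of $X$ in some member. Hence
\begin{equation}
\label{eq:disjoint}
\bA\cap(\bP\cup\bS)=\emptyset .
\end{equation}

\begin{definition}
$X$ is an \textit{explicit cause} of $Y$ if one path from $X$ to $Y$ is causal in all members, that is, if $Y\in\bA$. It is an \textit{implicit cause} of $Y$ if $Y$ is a definite descendant of $X$ and $Y\notin\bA$.
\end{definition}

\begin{theorem}[Zheng, Liu and He, Theorem 4]
\label{thm:non}
The node $Y$ is a definite non-descendant of $X$ exactly when $X\perp Y\mid\bP$.
\end{theorem}

\begin{theorem}[Zheng, Liu and He, Theorem 5]
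\label{thm:explicit}
The node $X$ is an explicit cause of $Y$ exactly when $X\not\perp Y\mid\bP\cup\bS$.
\end{theorem}

\begin{theorem}[Zheng, Liu and He, Theorem 6 and Corollary 1]
\label{thm:definite}
The node $Y$ is a definite descendant of $X$ exactly when
\begin{equation}
\label{eq:cliques}
X\not\perp Y\mid\bP\cup\bQ\quad\text{for all }\bQ\in\mathcal{Q}.
\end{equation}
The node $X$ is an implicit cause of $Y$ exactly when \eqref{eq:cliques} holds and $X\perp Y\mid\bP\cup\bS$.
\end{theorem}

Theorems~\ref{thm:non} and~\ref{thm:definite} have a common explanation. Within the class, enlarging the parent set of $X$ can only shrink its set of descendants. The smallest parent set is $\bP$, and the maximal ones are the sets $\bP\cup\bQ$. Both theorems are therefore (F3) applied to extreme members. Theorem~\ref{thm:explicit} holds because $\bP\cup\bS$ separates $\bA$ from all other nodes in the relevant moral graph.

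LABITER computes $\bP$, $\bS$ and $\mathcal{Q}$ from the output of Section~\ref{sec:learn}. It declares $Y$ a definite non-descendant if $X\perp Y\mid\bP$. Failing that, it declares $Y$ a definite descendant if $X\not\perp Y\mid\bP\cup\bS$ or \eqref{eq:cliques} holds, and a possible descendant otherwise.

\begin{theorem}[Zheng, Liu and He, Theorem 7]
\label{thm:labiter}
With correct independence tests, LABITER classifies every $Y\ne X$ correctly.
\end{theorem}

Indeed, Theorem~\ref{thm:learn}, applied to $X$ and its siblings, shows that $\bP$, $\bS$ and $\mathcal{Q}$ are computed correctly. Theorem~\ref{thm:non} justifies the first test. The second test is the disjunction in the original Corollary~1. An explicit cause is a definite cause, so by Theorems~\ref{thm:explicit} and~\ref{thm:definite} this disjunction is equivalent to \eqref{eq:cliques} and detects exactly the definite descendants.

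\section{Discussion}

The replacement lemma is applied to three kinds of covered sets: the output component of the algorithm, ancestral sets, and one clique. The proofs also show which assumptions each result needs. Theorem~\ref{thm:learn} holds for any order of exploration and any exploration routine with properties (E1)--(E3). The proof of Theorem~\ref{thm:explicit} never uses the form of $\B$. It therefore applies to any non-empty family of Markov equivalent DAGs, with $\Gs$ recording their common directions. We have not revisited the supplementary results of \citet{zheng} on the number of tests and on learning with ancestral or non-ancestral constraints.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Basic lemmas}

\begin{lemma}[Replacement]
\label{lem:replace}
Let $\bU$ be covered in a member $D$. Let $K$ be a DAG on $\bU$ that is Markov equivalent to $D_\bU$ and contains the edges of $\B$ inside $\bU$. Replacing $D_\bU$ by $K$ gives a member $D'$.
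\end{lemma}

\begin{proof}
A directed cycle of $D'$ can neither lie in $\bU$ nor avoid $\bU$. It therefore has a segment $u\to p_1\to\dots\to p_k\to u'$ with $k\ge1$, with $u,u'\in\bU$, and with all $p_i\notin\bU$. These edges belong to $D$, and so does $p_k\to u$, because $\bU$ is covered. This is a cycle in $D$. Hence $D'$ is acyclic.

A v-structure of $D$ or $D'$ with its collider in $\bU$ cannot have exactly one end in $\bU$, since the outside end would be adjacent to the inside one. So every v-structure of either graph lies inside $\bU$ or uses no edge inside $\bU$. In both cases it belongs to both graphs. By (F1), $D'$ is equivalent to $D$, and it contains $\B$.
\end{proof}

An ancestral set is covered, and it remains ancestral after the replacement. By (F1), we may always take $K=H_\bU$ for another member $H$.

Part (i) of the next lemma is a standard observation \citep[cf.][Lemma~B.1]{perkovic}, and part (ii) is implicit in \citet[Lemma~2]{fanghe}.

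\begin{lemma}
\label{lem:path}
Let $D$ and $H$ be members.
\begin{itemize}
\item[(i)] A chordless causal path of $D$ whose first edge has the same direction in $H$ is causal in $H$.
\item[(ii)] If $pa(X,H)\subseteq pa(X,D)$, then $de(X,D)\subseteq de(X,H)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), the first edge reversed in $H$ would form, with its predecessor, a v-structure that $D$ lacks. In (ii), a shortest causal path in $D$ from $X$ to another node is chordless. Its second node is not a parent of $X$ in $D$, hence not in $H$, so (i) applies.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:learn}}

\begin{proof}
\textit{Directed edges.} We show by induction that each directed edge of $G$ belongs to every member $D$. This holds for $\B$, and for copied v-structures by (E1). Suppose that a rule orients $a\to b$ while $D$ has $b\to a$. Under R2, $D$ has a cycle. Under R1, R3 or R4, acyclicity makes $a$ a common child of the non-adjacent pair in $D$. This contradicts (F4), as their recorded separating set contains $a$.

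\textit{Undirected edges.} Let $\bC$ consist of $X$ and the nodes joined to it by undirected paths in the final $G$. All of them have been explored. So $G$ has every adjacency of $\G$ that meets $\bC$, and the edges between $\bC$ and its complement are directed in $G$, as they are in $\G$.

No rule applies to an edge $a-b$ inside $\bC$, even with non-adjacency read from $\G$. For R2 this is the stopping condition. In the other rules, the non-adjacent pair contains a node $Z$ with $a-Z$ in $G$, so $Z\in\bC$. By (E2), the pair does not form a v-structure at $a$. By (E3) and (F4), it has a recorded separating set containing $a$. Thus the algorithm would have applied the rule.

Next, $\bC$ is covered in $\G$. Let $p\to a$ with $p\notin\bC$ and $a\in\bC$, and let $a-b$ in $G$. Since R1 does not apply, $p$ is adjacent to $b$. Since R2 does not apply, the edge is not $b\to p$. So $p\to b$, and following undirected paths shows that $p$ is a parent of all of $\bC$.

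By (E2), $G_\bC$ has all v-structures of $\G_\bC$, so (F5) applies to these two graphs. Each direction of an undirected edge of $G_\bC$ thus occurs in a DAG $K$ that is equivalent to $\G_\bC$ and contains the directed edges of $G_\bC$, including those from $\B$. Lemma~\ref{lem:replace} extends $K$ to a member. The edge is therefore undirected in $\Gs$.

So $G$ and $\Gs$ agree on all edges meeting $\bC$. In particular, $\bC$ is also the undirected component of $X$ in $\Gs$, and the theorem follows.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:non}}

\begin{lemma}
\label{lem:min}
Some member $D_0$ has $pa(X,D_0)=\bP$.
\end{lemma}

\begin{proof}
Choose $D_0$ so that $\bU=an(X,D_0)$ has the least size. Suppose that $s\to X$ in $D_0$ for some $s\in\bS$. Take a member $H$ with $X\to s$ and replace $(D_0)_\bU$ by $H_\bU$. In the resulting member, the ancestors of $X$ lie in $\bU\setminus\{s\}$, contrary to the choice of $D_0$.
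\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Every member $D$ has $\bP\subseteq pa(X,D)$, so $de(X,D)\subseteq de(X,D_0)$ by Lemma~\ref{lem:path}(ii). Hence $Y$ is a definite non-descendant exactly when $Y\notin de(X,D_0)$. By (F3), this means $X\perp Y\mid\bP$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:explicit}}

Let $\bR=\bV\setminus(\bA\cup\bP\cup\bS)$. No node of $\bR$ is equal or adjacent to $X$.

\begin{lemma}
\label{lem:shortcut}
Let $w\in\{X\}\cup\bR$.
\begin{itemize}
\item[(i)] Every edge between $w$ and a node of $\bA$ is directed away from $w$ in $\Gs$.
\item[(ii)] If a member $D$ has a causal path from $w$ to another node $u\notin\bA$, with all interior nodes in $\bA$, then $w\to u$ in $D$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $w$, (i) implies (ii). Indeed, a shortest path of the given kind is chordless. If it had an interior node, its first edge would be directed in $\Gs$ by (i). By Lemma~\ref{lem:path}(i) the whole path would be directed in $\Gs$, giving $u\in\bA$.

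For $w=X$, (i) holds by acyclicity, and hence so does (ii). Now let $w\in\bR$, and suppose that a member has $a\to w$ with $a\in\bA$. Prefix this edge with a causal path of $\Gs$ from $X$ to $a$. Then (ii) for $X$ makes $X$ adjacent to $w$, which is false. This proves (i) for $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
If $Y\in\bA$, a causal path of $\Gs$ from $X$ to $Y$ is open given $\bP\cup\bS$, by \eqref{eq:disjoint}. If $Y\in\bP\cup\bS$, the independence holds by convention. Let $Y\in\bR$, and let $M$ be the moral graph of the subgraph of $\G$ induced by the ancestors of $\{X,Y\}\cup\bP\cup\bS$. By (F2), it is enough to show that $M$ has no edge between $\bA$ and $\bR$.

Suppose that $M$ joins $a\in\bA$ to $w\in\bR$. By Lemma~\ref{lem:shortcut}(i), $\G$ does not contain $a\to w$. So $w$ has a child $v$ among the nodes of $M$ such that $v=a$ or $a\to v$. This node descends from $X$, and it is not $X$ because it is adjacent to $w$. Hence $v$ is not an ancestor of $X$, and it must have a causal path to $\{Y\}\cup\bP\cup\bS$. Let $u$ be the first node outside $\bA$ on that path, possibly $v$ itself.

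Both $X$ and $w$ reach $u$ by causal paths with interior nodes in $\bA$. Lemma~\ref{lem:shortcut}(ii) gives $X\to u\leftarrow w$ in $\G$. This is a v-structure, so $X\to u$ in $\Gs$ and $u\in\bA$, a contradiction.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:definite}}

\begin{lemma}
\label{lem:max}
In every member, the parent set of $X$ is the union of $\bP$ and a clique in $\bS$. For every $\bQ\in\mathcal{Q}$, some member $D_\bQ$ has $pa(X,D_\bQ)=\bP\cup\bQ$.
\end{lemma}

\begin{proof}
Two non-adjacent parents of $X$ form a v-structure with $X$, and so lie in $\bP$. This proves the first statement. By maximality of $\bQ$, it remains to find a member in which all nodes of $\bQ$ are parents of $X$.

Choose a member $D$ so that $\bU=an(\bQ,D)$ has the least size. If $X\notin\bU$, then $D$ will do. Otherwise, let $q$ be the last node of the clique $\bQ$ in $D$, so that $\bU=an(q,D)$. Replace $D_\bU$ by the restriction of a member containing $q\to X$. We obtain a member $H$ in which $q\to X$ and $\bU$ is ancestral. Minimality gives $\bU=an(\bQ,H)=an(q',H)$, where $q'$ is the last node of $\bQ$ in $H$. Put
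\[
\bT=\bU\cap de(q,H),\qquad \bN=\{q\}\cup pa(q,D).
\]
Then $X\in\bT$, and $\bN$ consists of $q$ and all its neighbors in $\bU$. We show that $\bT$ is a covered clique in $H$.

Every $t\in\bT\cap\bN$ satisfies
\begin{equation}
\label{eq:twin}
pa(t,H)\subseteq\bN,\quad\text{and $t$ is adjacent to all other nodes of $\bN$.}
\end{equation}
This is clear for $t=q$. For $t\ne q$, we have $q\to t$ in $H$ and $t\to q$ in $D$, so this edge lies in no v-structure of either graph. Thus the other parents of $t$ in $H$, which lie in $\bU$, are adjacent to $q$. Likewise the other parents of $q$ in $D$ are adjacent to $t$. This proves \eqref{eq:twin}.

Each node of $\bT$ has a causal path in $H$, contained in $\bT$, to $q'\in\bT\cap\bN$. Applying \eqref{eq:twin} backward along it gives $\bT\subseteq\bN$. Hence \eqref{eq:twin} holds throughout $\bT$, and $\bT$ is a clique. A node $p\notin\bT$ with a child in $\bT$ in $H$ lies in $\bN$, so it is adjacent to all of $\bT$. As $p\in\bU\setminus\bT$ does not descend from $q$ in $H$, it is a parent of all of $\bT$. So $\bT$ is covered.

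List $\bT$ in its causal order in $H$, and move the nodes of $\bT\cap\bA$ to the end without changing their relative order. Reorient the clique by the new list. Only edges leaving $\bA$ are reversed. None of them is in $\B$, since no directed edge of $\Gs$ leaves $\bA$. A clique has no v-structures, so Lemma~\ref{lem:replace} gives a member. In it, the nodes of $\bQ\cap\bT$ are parents of $X$, because $X\in\bA$ and $\bQ\cap\bA=\emptyset$. The nodes of $\bQ\setminus\bT$ do not descend from $q$ in $H$. They were therefore already parents of $X$ in $H$, and they remain so.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:definite}]
By Lemma~\ref{lem:max}, each member $D$ has $pa(X,D)\subseteq pa(X,D_\bQ)$ for some $\bQ\in\mathcal{Q}$. Lemma~\ref{lem:path}(ii) then gives $de(X,D_\bQ)\subseteq de(X,D)$. Hence $Y$ is a definite descendant exactly when $Y\in de(X,D_\bQ)$ for all $\bQ\in\mathcal{Q}$. By (F3), this is \eqref{eq:cliques}. The statement on implicit causes now follows from Theorem~\ref{thm:explicit}.
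\end{proof}

\section{Exploring one Markov blanket}
\label{app:mb}

\citet{zheng} take the correctness of exploration from \citet{wang}. We include a verification of (E1)--(E3) to keep the paper self-contained.

Let $\bO=\MB^+(Z)$. Two nodes are adjacent in $L_Z$ unless a subset of $\bO$ is a separating set for them, in which case one such set is recorded. A path $\langle b,a,c\rangle$ with $b,c$ non-adjacent is marked as a v-structure if their recorded set omits $a$. When the marginal distribution is Markovian and faithful to a DAG on $\bO$, this gives the skeleton and v-structures of that DAG, as in \citet{zheng}. We do not need such a DAG to exist.

\textit{(E3).} Let $w$ be non-adjacent to $Z$ in $\G$. If $w\notin\MB(Z)$, then $\MB(Z)$ is a separating set. Otherwise consider the moral graph on $an(\{Z,w\},\G)$. This set contains no common child of $Z$ and $w$, so they are non-adjacent there. The neighbors of $Z$ in that graph lie in $\MB(Z)$ and form a separating set by (F2).

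\textit{(E2).} Nodes adjacent in $\G$ have no separating set, so they are adjacent in $L_Z$. A v-structure $Z\to c\leftarrow w$ of $\G$ lies in $\bO$, and it is marked by (F4).

\textit{(E1).} We have just seen that the adjacencies at $Z$ are correct. By (F4), so is any marked v-structure with collider $Z$. Consider a marked $Z\to c\leftarrow w$, with recorded set $\bW\not\ni c$. Suppose that $c\in an(\{Z,w\},\G)$. In the moral graph on $an(\{Z,w\}\cup\bW,\G)$, the set $\bW$ separates $w$ from $Z$, and hence from its neighbor $c$. It also does so in the smaller moral graph on $an(\{c,w\}\cup\bW,\G)$. Then $c\perp w\mid\bW$, although $c$ and $w$ are adjacent in $L_Z$. So $c$ is an ancestor of neither $Z$ nor $w$. It follows that $Z\to c$ in $\G$ and $pa(c,\G)\subseteq\bO$. If $w$ were not a parent of $c$, then $pa(c,\G)$ would separate them by (F3). Hence $w\to c$ in $\G$.

The original algorithm has two shortcuts, and both preserve these properties. The first restricts to $\MB^+(Z)$ a marginal graph already learned on a larger set; the arguments above hold for any $\bO\supseteq\MB^+(Z)$. The second reads $L_Z$ from $G$ when all of $\MB(Z)$ has been explored. This adds nothing to $G$. Properties (E2) and (E3) for $Z$ then follow from the same properties for the nodes of $\MB(Z)$, with $\MB(Z)$ itself separating $Z$ from the remaining nodes.

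\end{document}
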